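# The Optimal Memorization Capacity of Softmax Transformers at a Given Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can memorize a label for every token of $N$ sequences of length $n$ with $\tilde O(\sqrt{nN})$ parameters. This is nearly optimal for hardmax attention, and Kajitsuka and Sato asked whether softmax attention can do better. We show that the answer depends on the number $B$ of bits per parameter. For $N$ polynomial in $n$, we prove that $\Theta(\sqrt{nN/\log B})$ parameters are necessary and sufficient, for all $B$ between a fixed power of $n$ and a superpolynomial threshold. Softmax Transformers can therefore memorize with asymptotically fewer parameters than hardmax Transformers with arbitrary real weights, and superpolynomial precision is exactly what this requires. The lower bound holds for all $B$, so softmax gives no polynomial saving when $B\le 2^{(nN)^{o(1)}}$.

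## 1 Introduction

Transformers (Vaswani et al., 2017) store large amounts of data in their weights, and it is natural to ask how many weights this takes. The answer is called their **memorization capacity**.

Kajitsuka and Sato (2025) determined it up to logarithmic factors for next-token prediction. For sequence-to-sequence prediction, they proved that $\tilde O(\sqrt{nN})$ parameters suffice, and that $\Omega(\sqrt{nN/\log(nN)})$ are needed if softmax is replaced by hardmax. They left open whether softmax Transformers need $\Omega(\sqrt{nN})$ parameters. Behind this problem is a broader question. Much of the theory of Transformers uses hardmax as a stand-in for softmax, and one would like to know whether this loses capacity.

This paper answers both questions. Put
$$\Phi(n)=\sqrt{\frac{\log\log n}{\log\log\log n}}.$$
For polynomially many well-separated sequences, and $B$ bits per parameter, the optimal number of parameters is
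$$\Theta\left(\sqrt{\frac{nN}{\log B}}\right)\qquad\text{whenever } n^{c}\le B\le n^{\Phi(n)},$$
where $c$ is a constant. This is $o(\sqrt{nN})$, and for superpolynomial $B$ it falls below the hardmax lower bound. We also obtain the matching trade-off between parameters and depth.

The separation from hardmax is unbounded but grows slowly, as $\sqrt{\Phi(n)}$. We do not determine the capacity of softmax Transformers whose weights are completely unrestricted.

## 2 Related Work

### Memorization capacity

Park et al. (2021) showed that deep networks memorize separated points with sublinearly many parameters. Vardi et al. (2022) reached $\tilde O(\sqrt N)$, which nearly matches the lower bound implied by Goldberg and Jerrum (1995). Their network packs many labels into each weight and unpacks them layer by layer. Kim et al. (2023) and Kajitsuka and Sato (2025) carried this method over to Transformers.

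**Table 1.** Parameter counts for sequence-to-sequence memorization. The last row is under Assumption 4.1, with $n^c\le B\le n^{\Phi(n)}$.

| Paper | Upper bound | Lower bound | Lower bound applies to |
|---|---|---|---|
| Kim et al. (2023) | $\tilde O(n+\sqrt{nN})$ | – | – |
| Kajitsuka and Sato (2025) | $\tilde O(\sqrt{nN})$ | $\Omega(\sqrt{nN/\log(nN)})$ | hardmax |
| **This paper** | $O(\sqrt{nN/\log B})$ | $\Omega(\sqrt{nN/\log B})$ | softmax |

### Expressivity of Transformers

Yang, Srebro and Li (2026) proved that hard-attention Transformers with $W$ parameters and depth $L$ have VC dimension $O(WL\log(nW))$. They nearly matched this bound by reading $\log n$ bits of a weight per layer from a specially designed input. Our decoding loop follows theirs, but reads $\Theta(\log B)$ bits per layer and runs on any well-separated data.

For softmax attention with arbitrary real weights, Dooley et al. (2026) proved a VC bound of $O(n^4)$ for a fixed architecture, following Karpinski and Macintyre (1997). This is too large to give a memorization lower bound that grows with $n$.

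### Real roots of shallow circuits

Reading many bits of a number in a few layers requires a shallow circuit with many sign changes. Koiran (2011) conjectured that sums of products of sparse polynomials have only polynomially many real roots. Frijio (2026) disproved this by writing $\sum_{a<2^k}(-1)^aX^aY^{a^2}$, up to a monomial factor, in that form with size $2^{O(k/(\log k)^{1/4})}$. He credits methodological inspiration to, among other works, a subexponential algorithm for 3-SAT (Claude, 2026).

Frijio's construction is the algebraic input to our upper bound. We need control of its coefficients, so Appendix B gives a complete derivation, with a choice of parameters that also improves the size bound.

## 3 Preliminaries

### 3.1 Notation

Logarithms have base 2. We write $\sigma_S$ for the column-wise softmax, $\sigma_R$ for the ReLU, and $\operatorname{clip}(x)=\sigma_R[x]-\sigma_R[x-1]$. Bit $i$ of an integer is the coefficient of $2^i$ in its binary expansion. Distances between arrays are measured in the maximum norm.

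### 3.2 Transformer block

We use the architecture of Kajitsuka and Sato (2025). A block applies the following two layers to $Z\in\mathbb R^{m\times n}$, the second one to each column $z$:
$$\mathcal F^{(\mathrm{SA})}(Z)=Z+\sum_{h=1}^H W^{(O)}_hW^{(V)}_hZ\,\sigma_S\big[(W^{(K)}_hZ)^\top W^{(Q)}_hZ\big],$$
$$\mathcal F^{(\mathrm{FF})}(z)=z+W^{(2)}\sigma_R\big[W^{(1)}z+b^{(1)}\big]+b^{(2)}.$$
The feed-forward layer has $q$ hidden units. A Transformer $\mathcal N_\theta:\mathbb R^{d\times n}\to\mathbb R^n$ of depth $L$ consists of $L$ blocks between two token-wise linear maps. Its parameter vector is $\theta\in\mathbb R^W$.

### 3.3 Bit complexity

A Transformer has **bit complexity at most $B$** if every parameter equals $u2^{-v}$ for integers $|u|\le 2^B$ and $0\le v\le B$. As in earlier work, the forward pass uses exact real arithmetic.

## 4 Memorization Capacity of Softmax Transformers

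### 4.1 Problem setting

An architecture **shatters** $X^{(1)},\dots,X^{(N)}\in\mathbb R^{d\times n}$ if, for all $y^{(1)},\dots,y^{(N)}\in\{0,1\}^n$, some $\theta$ satisfies $\mathcal N_\theta(X^{(i)})=y^{(i)}$ for every $i$. Let $W^*_B$ be the least number of parameters with which this is possible at bit complexity at most $B$.

Fix $\gamma\ge1$. Implicit constants may depend on $\gamma$ and on nothing else.

**Assumption 4.1.**

1. All tokens have Euclidean norm at most $r$, and unequal tokens are at Euclidean distance at least $\delta$, where $r\ge1\ge\delta>0$.
2. The tokens within each sequence are distinct, and no sequence is a permutation of another.
3. $N\le n^\gamma$, $r/\delta\le n^\gamma$ and $d\le n^{1/4}$.

The first condition is the usual token-wise separatedness. The second is necessary for shattering, by permutation equivariance.

### 4.2 Upper bound

**Theorem 4.1 (Upper bound).** There is a constant $c$ such that the following holds for all sufficiently large $n$. Suppose that Assumption 4.1 holds and that
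$$n^c\le B\le n^{\Phi(n)},\qquad n^{1/4}\sqrt N\le L\le\sqrt{nN/\log B}.$$
Then a single-head softmax Transformer with depth $O(L)$ and
$$O\left(\frac{nN}{L\log B}\right)$$
parameters shatters the sequences at bit complexity at most $B$.

#### Proof outline of Theorem 4.1

The full proof is in Appendix A.1. Let $k=\Theta(\log B)$. We store $\Theta(kL)$ labels in each of $O(nN/(kL))$ parameters. The task is then to read $k$ bits of a parameter $\lambda$ in a constant number of blocks.

Attention could round $\lambda$ to the nearest integer $a<2^k$ by using the scores $8a\lambda-4a^2$. This needs $2^k$ keys, however, and $2^k$ may be superpolynomial in $n$. We get around this in three steps.

1. Bit $i$ of the nearest integer is the sign of a sum $\sum_{a<2^k}\pm e^{8a\lambda-4a^2}$.
2. Frijio's construction rewrites this sum as a short sum of products of short sums. We convert that into two levels of exponentials with at most $n^{1/4}$ terms in total.
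3. Each term is assigned to one token. Softmax computes the exponentials and adds them up.

The terms in the second step are very large and cancel almost completely. This is where both softmax and high precision are used.

### 4.3 Lower bound

The next theorem needs no separation assumption and allows real parameters of infinite precision. Only their magnitude is restricted.

**Theorem 4.2 (Lower bound).** Let $B\ge1$. Suppose that a softmax Transformer with depth $L\ge 1$ and $W$ parameters shatters $N$ sequences of length $n$, with all parameters and input entries in $[-2^B,2^B]$. Then
$$nN=O\big(WL\log(2nWB)\big).$$
In particular, $W=\Omega\big(\sqrt{nN/\log(2nNB)}\big)$.

The proof, in Appendix A.2, replaces the whole network by one rational function of its parameters. Telgarsky (2017) used rational approximation in a similar way for ReLU networks.

### 4.4 Softmax versus hardmax

The two theorems match at every depth covered by Theorem 4.1. Taking the largest such depth gives our main result.

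**Corollary 4.1 (Optimal capacity).** Under Assumption 4.1, for $n^c\le B\le n^{\Phi(n)}$,
$$W^*_B=\Theta\left(\sqrt{\frac{nN}{\log B}}\right).$$

When all $nN$ tokens are distinct, hardmax Transformers with arbitrary real weights need $\Omega(\sqrt{nN/\log(nN)})$ parameters (Kajitsuka and Sato, 2025, Theorem 4.3). Taking $B=n^{\Phi(n)}$ gives a separation.

**Corollary 4.2 (Separation).** Suppose that Assumption 4.1 holds and all $nN$ tokens are distinct. Then the smallest hardmax Transformer that shatters the sequences has $\Omega(\sqrt{\Phi(n)})$ times as many parameters as the smallest softmax Transformer that does so.

For polynomial $B$, Theorem 4.2 gives softmax the same lower bound as hardmax. Thus **softmax can beat the hardmax bound by an unbounded factor exactly when its parameters may have superpolynomially many bits.**

**Open Problem.** With no bound on the weights, do softmax Transformers need $\sqrt{nN}/\operatorname{polylog}(nN)$ parameters?

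By Theorem 4.2, a counterexample would need superquasipolynomial bit complexity.

## 5 Conclusions

We determined the sequence-to-sequence memorization capacity of softmax Transformers up to a constant factor, over a range of precisions and depths. In the optimal construction, the feed-forward layers hold the labels and attention sets the rate at which they are read back, namely $\Theta(\log B)$ bits per block. The hardmax bound gives the right order at sufficiently large polynomial precision and underestimates what softmax can store beyond it.

## Appendix A. Proof of Main Results

Both proofs use the following estimate.

**Lemma A.1 (Stability).** Let the parameters and input entries be at most $2^B$ in absolute value, with $B\ge1$. There is $\Lambda=(2^BW)^{O(L)}$, with $\Lambda\ge2^B$, such that the following hold within distance 1 of the true parameters and hidden states.

1. All score differences, ReLU inputs and entries of $W^{(O)}_hW^{(V)}_hZ$ are at most $\Lambda$ in absolute value.
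2. Every layer is $\Lambda$-Lipschitz in its input and its parameters.

Consequently, an error of at most $(2\Lambda)^{-2L-3}$ in each layer changes every state and output by at most $1/4$.

*Proof.* Softmax columns are probability vectors, so each layer multiplies $1+\|Z\|_\infty$ by at most $(2^BW)^{O(1)}$. This gives the first claim. The second follows from the product rule and the inequality $\|\sigma_S[s]-\sigma_S[s']\|_1\le2\|s-s'\|_\infty$. The final claim follows by summing a geometric series over the $2L+2$ layers. ∎

### A.1 Upper bound

Call a number **moderate** if its absolute value is at most $2^{2^{O(k)}}$. Sums and products of $2^{O(k)}$ moderate numbers are moderate. The next lemma is proved in Appendix B.

**Lemma A.2 (Parallel bit extraction).** For large $k$ there is an integer $S$ with
$$\log S=O\big(k\sqrt{\log\log k/\log k}\big)$$
and functions
$$g_i(\lambda)=\sum_{u=1}^S c_{iu}\exp\Big(\sum_{v=1}^S\alpha_{iuv}\,e^{\beta_{iuv}\lambda}\Big),\qquad 0\le i<k,$$
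with the following properties.

1. The numbers $c_{iu}$ and $\alpha_{iuv}$ are moderate, and $0\le\beta_{iuv}\le2^{k+3}$.
2. The inner sums lie in $[-1,1]$ for $|\lambda|\le2^k$.
3. If $|\lambda-a|\le1/4$ for an integer $0\le a<2^k$, then $\operatorname{clip}(g_i(\lambda))$ is bit $i$ of $a$.

We also use two known results.

* **Projection** (Park et al., 2021). For every finite $\mathcal X\subset\mathbb R^d$ there is a unit vector $v$ with $|v^\top(x-x')|\ge|\mathcal X|^{-2}\sqrt{8/(\pi d)}\,\|x-x'\|_2$ for all $x,x'\in\mathcal X$.
* **Sequence index** (Kajitsuka and Sato, 2025, the memorization theorem for deep sets). Under Assumption 4.1, there are ReLU networks $\phi,\psi$ of width 12, with depth and bit complexity $O(\sqrt N\log n)$, such that $\psi\big(\sum_j\phi(X^{(s)}_{:,j})\big)=s$ for $s=1,\dots,N$.

*Proof of Theorem 4.1.* Let $k=\lfloor(\log B)/c_0\rfloor$ for a large constant $c_0$, and put $c=2c_0$. Then $k\ge\log n$, so every polynomial in $n$ is $2^{O(k)}$. Moreover, $\log S=O(k/\Phi(n))=O((\log n)/c_0)$. For large enough $c_0$ we therefore have
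$$kS^2\le n^{1/4}.\tag{1}$$
The constants hidden in the word "moderate" will not depend on $c_0$.

Each token has a constant number of coordinates, which we call registers. One register holds the constant 1. A feed-forward layer can clear a register using $x-\sigma_R[x]+\sigma_R[-x]=0$, and setting $W^{(O)}=0$ switches attention off. Hence any constant-width ReLU network can be run token-wise with constant overhead.

**Exact operations.** The following operations use moderate weights.

* *Floor.* Suppose $0\le x\le2^{O(k)}$ has fractional part at most $1-\epsilon$, where $\epsilon=2^{-O(k)}$. Running through $j$ in decreasing order, compute the bit $b_j=\operatorname{clip}(1+(x-2^j)/\epsilon)$ and subtract $2^jb_j$ from $x$. This gives $\lfloor x\rfloor$ in $O(k)$ blocks.
* *Integer arithmetic.* For a bit $b$ and $0\le x\le A$ we have $bx=\sigma_R[x-A(1-b)]$. Schoolbook methods then give multiplication, division with remainder, and selection of a bit for $O(k)$-bit integers, each in $O(k)$ blocks.
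* *Lookup.* A function on $\{0,\dots,M-1\}$ with moderate values is a combination of the hat functions $\sigma_R[x-j+1]-2\sigma_R[x-j]+\sigma_R[x-j-1]$. It takes $O(1+M/q)$ blocks.

**Approximate operations.** Let $1/\eta$ be moderate. Each of the following operations takes $O(1)$ blocks, uses moderate weights, and has error at most $\eta$ uniformly over its stated range.

* *Average.* Each token holds an integer key $\kappa$, its square, an integer query $\kappa'$, and a moderate value. The scores $A(2\kappa'\kappa-\kappa^2)$ give total weight at most $ne^{-A}$ to the keys that are not nearest to the query. For large $A$, attention thus returns the average value over the tokens with a nearest key.
* *Exponential.* Suppose that one token has marker 1 and all others have marker 0. Let a token holding $z$, with $|z|\le2^{O(k)}$, attend with score $(z-A)\cdot\text{marker}$, and use the marker as the value. Multiplying the result by $(n-1)e^A$ gives
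$$\frac{e^z}{1+e^{z-A}/(n-1)},$$
which is within $e^{2z-A}$ of $e^z$.
* *Product.* For moderate $x$ and $y$, use $\epsilon^{-2}\big(e^{\epsilon(x+y)}-e^{\epsilon x}-e^{\epsilon y}+1\big)$ with $1/\epsilon$ large and moderate. Compute the three exponentials to accuracy $\epsilon^3$.

**Stage I: Sequence index and rank.** Uniform attention computes sums exactly, so every token can obtain its sequence index $s$ in $O(\sqrt N\log n)$ blocks. The first linear map of $\phi$ is absorbed in the input map.

Next, scale the projection so that distinct tokens are more than 1 apart. Shift it so that all values are nonnegative and have fractional part at most $1-1/(2nN)$. At least half of all shifts modulo 1 have the latter property. Taking floors gives exact, distinct integer identifiers of $O(\log n)$ bits.

We now compute the rank $\rho\in\{0,\dots,n-1\}$ of each identifier within its sequence. Let $p_l$ be the identifier with its last $l$ bits removed. Let $n_l$ be the number of tokens in the sequence that share $p_l$, and let $\rho_l$ be the number of those with a smaller identifier. Initially $n_0=1$ and $\rho_0=0$.

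Call $p_l$ with its last bit flipped the *sibling*. Apply *Average* with key $p_l$ and the sibling as query, fetching both the parity of $p_l$ and $n_l$.

* If the sibling occurs in the sequence, it is the unique nearest key. The fetched parity then differs from the token's own.
* Otherwise all nearest keys are at distance 1 from the query, and they have the token's own parity.

Rounding the parity therefore decides whether the sibling occurs. Multiplying the fetched count by this bit and rounding gives the exact number $n^{\mathrm{sib}}_l$ of tokens with the sibling prefix. Then
$$n_{l+1}=n_l+n^{\mathrm{sib}}_l,\qquad\rho_{l+1}=\rho_l+(p_l\bmod2)\,n^{\mathrm{sib}}_l.$$
After $O(k^2)$ blocks every token has its exact rank. The token of rank 0 receives the marker.

**Stage II: Storing the labels.** Let $n'\in[n,2n)$ and $G\in(kL,2kL]$ be powers of two, and put $t=\max(1,n'/G)$. Write $\rho=tp+\tau$ with $0\le\tau<t$. The tokens of one sequence with the same $\tau$ form a **team**, and $p$ is a token's position in its team. Since $n/t\ge\min(n,G/2)\ge n^{1/4}$, every team has at least $kS^2$ members by (1).

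Give each token the address
$$x=n'(s-1)+(n'/t)\tau+p.$$
Addresses are distinct and less than $n'N$, and $\lfloor x/G\rfloor$ is constant on each team.

For each value of $\lfloor x/G\rfloor$, list the $G$ labels in address order, using 0 for unused addresses. Cut the list into $R=\lceil G/k\rceil=O(L)$ digits $D_1,\dots,D_R$ of $k$ bits. A token with $x\bmod G=k(j^*-1)+i^*$, where $0\le i^*<k$, then has its label in bit $i^*$ of $D_{j^*}$. Define
$$\lambda_j=\sum_{l=j}^RD_l\,2^{-(k+3)(l-j)}.$$
These numbers satisfy
$$0\le\lambda_j-D_j<\tfrac18,\qquad\lambda_{j+1}=2^{k+3}(\lambda_j-D_j).\tag{2}$$
A lookup on $\lfloor x/G\rfloor$ gives every token its $\lambda_1$. This table has $O(nN/(kL))$ entries, so it takes $O(L)$ blocks with $q=\Theta(nN/(kL^2))$. Note that $nN/(kL^2)\ge1$.

**Stage III: Reading one digit.** Identify the first $kS^2$ positions of each team with the triples $(i,u,v)$ of Lemma A.2, and call these tokens **workers**. By lookups on $p$ and integer arithmetic, each worker obtains:

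* the constants $\alpha_{iuv}$, $\beta_{iuv}$, $c_{iu}$ and $2^i$;
* nonnegative integer codes for $(\tau,i,u)$, $(\tau,i)$ and $\tau$, together with their squares.

The codes serve as both keys and queries. The other tokens use the constants and queries of position 0 of their team, but all their keys are $-1$. This preparation is done once and takes $O(n^{1/4})$ blocks.

Suppose that all members of a team hold the same $\lambda$, within $1/4$ of an integer $0\le D<2^k$. They compute
$$\begin{aligned}
y_1&=\alpha_{iuv}\exp(\beta_{iuv}\lambda), & y_2&=S\cdot\operatorname{Average}_{(\tau,i,u)}(y_1),\\
y_3&=c_{iu}\exp(y_2), & y_4&=S\cdot\operatorname{Average}_{(\tau,i)}(y_3),\\
y_5&=2^i\operatorname{clip}(y_4), & y_6&=k\cdot\operatorname{Average}_{\tau}(y_5).
\end{aligned}$$
With exact operations, $y_4=g_i(\lambda)$ and $y_6=D$.

There are only a constant number of operations here. Each has moderate values and a moderate Lipschitz constant within distance 1 of its exact input. Hence $O(1)$ blocks with moderate weights produce $\tilde D$ with
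$$|\tilde D-D|\le\eta:=\tfrac1{10}\,2^{-(k+3)R}.$$
All team members use the same query in the last attention layer, so they receive *exactly the same* $\tilde D$.

**Stage IV: Iteration.** Start from $\tilde\lambda_1=\lambda_1$. In round $j$, obtain $\tilde D_j$ from $\tilde\lambda_j$ by Stage III, and set $\tilde\lambda_{j+1}=2^{k+3}(\tilde\lambda_j-\tilde D_j)$. By (2) and induction, $\tilde\lambda_j$ is common to the team and
$$|\tilde\lambda_j-\lambda_j|\le\eta\sum_{l=1}^{j-1}2^{(k+3)l}\le\tfrac1{10}.$$
Since $1/8+1/10<1/4$, Stage III applies in every round. Meanwhile each token accumulates
$$\sum_{j=1}^R\sigma_R\big[\tilde D_j+\tfrac12-2^{k+1}|j-j^*|\big]=\tilde D_{j^*}+\tfrac12.$$
Taking the floor and selecting bit $i^*$ gives its label exactly.

**Model complexity.** The architecture does not depend on the labels. Its depth is
$$O\big(\sqrt N\log n+k^2+n^{1/4}+L\big)=O(L),$$
and it has $O(d+qL)=O(nN/(kL))$ parameters, all of them moderate.

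By Lemma A.1, rounding the parameters to $2^{O(k)}$ binary places changes each output $y$ by at most $1/4$. One more block computes $\operatorname{clip}(2y-1/2)$ and restores the exact label. The bit complexity is $2^{O(k)}$, which is at most $B$ when $c_0$ is large enough. ∎

### A.2 Lower bound

We use two classical results.

* **Rational approximation** (Newman, 1964). For $P\ge5$, there is a rational function of degree at most $P$, without poles in $[-1,1]$, that is within $3e^{-\sqrt P}$ of $|x|$ on that interval.
* **Sign patterns** (Goldberg and Jerrum, 1995). If $M\ge W$, then $M$ polynomials of degree at most $D$ in $W$ variables attain at most $(8eMD/W)^W$ sign vectors.

*Proof of Theorem 4.2.* We may assume $W\le nN$. Take $\Lambda$ from Lemma A.1 and put
$$\epsilon=\frac{(2\Lambda)^{-2L-3}}{3n^2W\Lambda}.$$
Since $L\le W$, we have $\log(\Lambda/\epsilon)\le(2nWB)^{O(1)}$.

**Approximating the ReLU.** Rescaling Newman's function gives a rational function $\varrho$ of degree $O(\log^2(\Lambda/\epsilon))$ with
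$$0\le\varrho(u)-\sigma_R[u]\le2\epsilon\qquad(|u|\le\Lambda).$$

**Approximating the softmax.** Let $p$ be the Taylor polynomial of $e^u$ of degree $P$. For $u\ge0$, the Lagrange remainder gives
$$0\le\frac1{p(u)}-e^{-u}\le\frac{u^{P+1}}{(P+1)!}.$$
This is at most $2^{-P}$ for $u\le P/6$. For larger $u$, the difference is at most $1/p(P/6)\le e^{-P/6}+2^{-P}$. So some $P=O(\log(1/\epsilon))$ gives error at most $\epsilon$ on all of $[0,\infty)$.

For $|u|\le\Lambda$, put $a=1/p(\varrho(u))$ and $b=1/p(\varrho(-u))$. These are positive, and they are within $3\epsilon$ of $a_0=e^{-\sigma_R[u]}$ and $b_0=e^{-\sigma_R[-u]}$ respectively. Define $E(u)=b/a$. Since $e^u=b_0/a_0$ and $a_0+b_0\ge1$,
$$\left|\frac1{1+E(u)}-\frac1{1+e^u}\right|=\frac{|a(b_0-b)+b(a-a_0)|}{(a+b)(a_0+b_0)}\le3\epsilon.\tag{3}$$
Replace the softmax weight $\big(1+\sum_{i\ne j}e^{s_i-s_j}\big)^{-1}$ by $\big(1+\sum_{i\ne j}E(s_i-s_j)\big)^{-1}$. For $x,x',y\ge0$,
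$$\left|\frac1{1+y+x}-\frac1{1+y+x'}\right|\le\left|\frac1{1+x}-\frac1{1+x'}\right|.$$
Changing one summand at a time and using (3), we see that each weight changes by at most $3n\epsilon$.

**Counting.** Make both replacements throughout the network. Each layer incurs an error of at most $3n^2W\Lambda\epsilon$. By Lemma A.1 and induction over the layers, all arguments stay in $[-\Lambda,\Lambda]$ and every output changes by at most $1/4$. This holds for every $\theta\in[-2^B,2^B]^W$.

Each output entry of a modified layer is an arithmetic formula of size $(2nWB)^{O(1)}$ in the layer's inputs and parameters, and no division by zero occurs. A formula with $s$ leaves, each a ratio of polynomials of degree at most $D$, is a ratio of polynomials of degree at most $sD$. Hence each of the $nN$ final outputs has the form $U(\theta)/V(\theta)$, where $U$ and $V$ have degree at most $D=(2nWB)^{O(L)}$ and $V$ does not vanish on the parameter cube.

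Whenever the original output is a label in $\{0,1\}$, that label is determined by the sign of $V(2U-V)$. Shattering therefore implies
$$2^{nN}\le(16eD\,nN/W)^W.$$
With $x=nN/W$, this says $x\le\log(16eD)+\log x$. Thus $x=O(\log D)=O(L\log(2nWB))$. The last assertion of the theorem follows from $L\le W\le nN$. ∎

## Appendix B. Technical Lemmas

This appendix proves Lemma A.2. Lemma B.1 is a form of Frijio's (2026) separation identity, which we derive using the locality of free-boson vertex operators (see Kac, 1998). No knowledge of that theory is needed. The network and its reduction in Lemma B.2 are also Frijio's. We stop the reduction at a different point and track the coefficients.

Let $\mathcal P(e)$ be the set of integer partitions of $e$. We use the standard bound $|\mathcal P(e)|\le\exp(3\sqrt e)$. For a partition $\pi$, let $|\pi|$ be its **weight**, the sum of its parts. Let $\operatorname{aut}(\pi)$ be the product of the factorials of its multiplicities.

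**Lemma B.1 (Two-direction separation).** Let $\ell=e+e'$. There are functions $F_j$, for $|j|\le\ell$, such that for all $\mathsf a,\mathsf c\in\mathcal P(e)$ and $\mathsf b,\mathsf d\in\mathcal P(e')$,
$$\mathbf 1_{\mathsf a=\mathsf c}\,\mathbf 1_{\mathsf b=\mathsf d}=\sum_{|j|\le\ell}F_j(\mathsf a,\mathsf b,\mathsf c,\mathsf d).$$
Each $F_j$ has both of the forms
$$F_j=\sum_{|\pi|\le\ell+j}A_{j\pi}(\mathsf a,\mathsf b)\,C_{j\pi}(\mathsf c,\mathsf d)=\sum_{|\pi|\le\ell-j}A'_{j\pi}(\mathsf a,\mathsf d)\,C'_{j\pi}(\mathsf c,\mathsf b).$$
If $\ell=O(k^2)$, all factors are moderate.

*Proof.* Place several partitions at distinct points of $\mathbb C\cup\{\infty\}$, and write $\pi_x$ for $\pi$ placed at $x$. To a part $p$ at $x$ and a part $p'$ at a finite point $y$, assign
$$\omega(p_x,p'_y)=\begin{cases}\dfrac{(-1)^p(p+p'-1)!}{p!\,p'!\,(x-y)^{p+p'}}&\text{if }x\ne\infty,\\[2ex]\dbinom p{p'}y^{p-p'}&\text{if }x=\infty.\end{cases}$$
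The first expression is symmetric in the two parts. The second is 0 when $p<p'$. Let $\langle\cdots\rangle$ be the sum, over all perfect matchings of the parts with no pair inside one partition, of the product of these numbers. Multiplying all finite points by $z$ multiplies the bracket by $z^h$, where $h$ is the weight at $\infty$ minus the total weight at finite points.

We have $\omega(p_x,p'_y)=\psi^{(p')}(y)/p'!$, where $\psi(y)=(-1)^p/(p(x-y)^p)$ for finite $x$, and $\psi(y)=y^p$ for $x=\infty$. Expanding $\psi$ at 0 gives
$$\omega(p_x,p'_y)=\sum_{j\ge1}\omega(p_x,j_0)\,\omega(j_\infty,p'_y)\qquad(|x|>|y|).\tag{4}$$

Define
$$H(z)=\langle\mathsf d_\infty,\mathsf c_1,\mathsf a_z,\mathsf b_0\rangle,\qquad U_\pi(\mathsf a,\mathsf b)=\langle\pi_\infty,\mathsf a_1,\mathsf b_0\rangle,\qquad V_\pi(\mathsf c,\mathsf d)=\langle\mathsf d_\infty,\mathsf c_1,\pi_0\rangle.$$
Apply (4) to each pair that joins one of the two inner points to one of the two outer points, and collect the summation indices into a partition $\pi$. Each resulting term occurs $\operatorname{aut}(\pi)$ times in the product of the two smaller brackets. Hence
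$$H(z)=\sum_\pi\frac{z^{|\pi|-\ell}}{\operatorname{aut}(\pi)}\,U_\pi(\mathsf a,\mathsf b)V_\pi(\mathsf c,\mathsf d)\qquad(0<|z|<1),\tag{5}$$
$$H(z)=\sum_\pi\frac{z^{e'-e-|\pi|}}{\operatorname{aut}(\pi)}\,U_\pi(\mathsf c,\mathsf b)V_\pi(\mathsf a,\mathsf d)\qquad(|z|>1).\tag{6}$$

Each matching contributes a pole of order at most $2e$ at $z=1$, and the only other finite pole is at 0. So $(1-z)^{2e}H(z)$ is a Laurent polynomial $\sum_jH_jz^j$. By (5), the coefficient $H_j$ has the first required form. By (6), it has the second. In particular, $H_j=0$ for $|j|>\ell$.

At $z=1$, only the matchings that pair all of $\mathsf a$ with all of $\mathsf c$ survive. Since $\omega(p_\infty,p'_0)=\mathbf 1_{p=p'}$,
$$\sum_jH_j=(-1)^e\,\Gamma(\mathsf a,\mathsf c)\operatorname{aut}(\mathsf b)\,\mathbf 1_{\mathsf b=\mathsf d}.$$
Here $\Gamma(\mathsf a,\mathsf c)$ is the sum, over bijections between the parts of $\mathsf a$ and those of $\mathsf c$, of $\prod(p+p'-1)!/(p!\,p'!)$.

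The factors in this product are the inner products of the linearly independent functions $t^p/p!$ in $L^2((0,\infty),e^{-t}dt/t)$. Thus $\Gamma$ is the Gram matrix of distinct symmetric products of these functions, and it is invertible. Set
$$F_j(\mathsf a,\mathsf b,\mathsf c,\mathsf d)=\frac{(-1)^e}{\operatorname{aut}(\mathsf b)}\sum_{\mathsf a'\in\mathcal P(e)}\Gamma^{-1}(\mathsf a,\mathsf a')\,H_j(\mathsf a',\mathsf b,\mathsf c,\mathsf d).$$
This operation acts on $\mathsf a$ and $\mathsf b$ separately, so it preserves both forms.

Finally, let $\ell=O(k^2)$. All the brackets used are then at most $2^{k^{O(1)}}$ in absolute value. The matrix $(e!)^2\Gamma$ has integer entries of that size and has order $2^{O(k)}$. By Cramer's rule, the entries of $\Gamma^{-1}$ are moderate. ∎

Let $\chi_i(a)$ be $1$ if bit $i$ of $a$ is 1, and $-1$ otherwise. Define
$$f_i(\lambda)=\sum_{a=0}^{2^k-1}\chi_i(a)\,e^{8a\lambda-4a^2}.$$
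Let $T$ be the largest power of two with $T^T\le k^{1/4}$, so that $T=\Theta(\log k/\log\log k)$.

**Lemma B.2 (Short representation).** For large $k$ there is $S_0=2^{O(k/\sqrt T)}$ such that
$$f_i(\lambda)=\sum_{u=1}^{S_0}\prod_{j=1}^TQ_{uj}(\lambda).$$
Each $Q_{uj}$ is a sum of at most $S_0$ terms $\alpha e^{\beta\lambda}$, with $\alpha$ moderate and $0\le\beta\le2^{k+3}$.

*Proof.* A *network* is a directed multigraph, loops allowed, in which each edge has a weight $e$ and carries a label from $\mathcal P(e)$. Each vertex has a table indexed by the labels at its edge ends. The *value* of the network is the sum, over all edge labelings, of the product of the table entries.

**A network with value $f_i$.** Let $K=T^T$, $w=\lceil k/K^2\rceil$ and $b=2^w$. Write $a=\sum_{p,j<K}d_{pj}b^{p+Kj}$ in base $b$, where indices start at 0. Vertex $p$ owns the digits $d_{pj}$ for $j<K$. Put
$$h_p(x)=\sum_{j<K}d_{pj}x^j,\qquad a_p=b^ph_p(b^K),\qquad h=\sum_{p<K}b^ph_p.$$
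Then $a=\sum_pa_p=h(b^K)$. Lagrange interpolation of $h^2$ gives
$$a^2=\sum_{x=0}^{2K-1}\xi_x\,h(x)^2,\qquad|\xi_x|\le(b^K+2K)^{2K}=2^{O(k)},$$
with coefficients $\xi_x$ that do not depend on $a$.

For every ordered pair $(p,p')$, introduce two edges from $p$ to $p'$. They are intended to carry $h_p(p')$ and $h_p(p'+K)$. These integers have at most $\mu=w+\lceil K\log 2K\rceil=O(k/K^2)$ bits. Encode a $\mu$-bit string as a subset of $\{2,\dots,\mu+1\}$, padded with ones to a partition of $(\mu+1)^2$.

The table at $p$ is 0 unless all its labels are valid codes and its outgoing labels are the values of a polynomial $h_p$ arising from some $a<2^k$. In that case $h_p$ is unique, and the entry is
$$\exp\big(8a_p\lambda-4\xi_pz_p^2-4\xi_{p+K}z_{p+K}^2\big),$$
where $z_x=\sum_{p'}b^{p'}\cdot(\text{the value received from }p'\text{ for }x)$. The vertex that owns bit $i$ also includes the sign $\chi_i$.

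Labelings with a nonzero product correspond bijectively to integers $a<2^k$, and for them $z_x=h(x)$. So the value is $f_i(\lambda)$. The network has $M=2K^2$ edges and total weight $E=M(\mu+1)^2$, whence
$$ME=O(k^2).$$

**One reduction.** Consider a network with $g^2$ vertices, $\nu$ edges for each ordered pair, and total weight at most $E$, where $g$ and $\nu$ are even. Arrange the vertices in a $g\times g$ grid, and split the edges of each ordered pair into a first and a second half.

Pair each first-half edge $(x,y)\to(x',y')$ with a second-half edge $(x,y')\to(x',y)$. Give the four ends independent labels: $\mathsf a,\mathsf c$ at the tail and head of the first edge, and $\mathsf b,\mathsf d$ at the tail and head of the second. Impose $\mathsf a=\mathsf c$ and $\mathsf b=\mathsf d$ through Lemma B.1. The ends $\mathsf a,\mathsf b$ lie in row $x$, and $\mathsf c,\mathsf d$ lie in row $x'$. The ends $\mathsf a,\mathsf d$ lie in column $y$, and $\mathsf c,\mathsf b$ lie in column $y'$.

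Fix one index $j$ for each pair of edges.

* If these indices have sum at most 0, use the first form of $F_j$ for every pair, and merge each row into one vertex.
* Otherwise, use the second form for every pair, and merge each column into one vertex.

In both cases each pair of edges becomes one edge labeled $\pi$, and the total weight of the new labels is at most $E$. Also fix the weight of each new label. The table of a merged vertex is the product of its old tables and the factors attached to it, summed over its old end labels.

This writes the value as a sum of values of networks on $g$ vertices, each with half as many edges. There are at most $(2E+1)^2$ choices per pair of edges. The new networks have $\nu g^2/2$ edges for each ordered pair, which is again even.

**Counting.** Apply $\log T$ reductions. Each resulting network has $T$ vertices and $M/T$ edges. Fewer than $M$ pairs were formed in total, so the number of networks is at most
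$$(2E+1)^{2M}=2^{O(\sqrt k\log k)}.$$
By the Cauchy–Schwarz inequality, each of them has at most
$$\exp\big(3\sqrt{ME/T}\big)=2^{O(k/\sqrt T)}$$
labelings. Each labeling contributes a product of $T$ table entries.

A final vertex consists of $K/T$ original vertices, which together own at most $wK^2/T\le2k/T$ bits. Its entries are linear combinations of the functions $\exp(8\lambda\sum_pa_p)$, with $p$ ranging over these vertices. There are at most $2^{2k/T}$ such functions.

Each coefficient is a sum of at most $2^{k^{O(1)}}$ products of $k^{O(1)}$ moderate numbers, so it is moderate. ∎

*Proof of Lemma A.2.* Let $|\lambda-a|\le1/4$. The term of $f_i$ with index $a$ has absolute value at least $e^{4a^2-2a}\ge1$. Relative to it, the term with index $a+j$ has size
$$e^{8j(\lambda-a)-4j^2}\le e^{-2|j|}.$$
Since $\sum_{j\ne0}e^{-2|j|}<1/3$, we get $\chi_i(a)f_i(\lambda)\ge2/3$.

For $|\lambda|\le2^k$, all the functions $Q_{uj}$ of Lemma B.2 are bounded by a moderate $A\ge1$. Replace each product $\prod_jQ_{uj}$ by
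$$\prod_{j=1}^T\frac{e^{\epsilon Q_{uj}}-1}{\epsilon}=\epsilon^{-T}\sum_{I\subseteq\{1,\dots,T\}}(-1)^{T-|I|}\exp\Big(\epsilon\sum_{j\in I}Q_{uj}\Big).$$
If $\epsilon TA\le1$, the exponents lie in $[-1,1]$, and each factor changes by at most $\epsilon A^2$. The total error is then at most $S_0T\epsilon A^2(2A)^T$, which is below $1/3$ for a moderate $1/\epsilon$.

Let $g_i$ be three times the resulting sum. Then $\chi_i(a)g_i(\lambda)\ge1$, so $\operatorname{clip}(g_i(\lambda))$ is bit $i$ of $a$. After padding with zero coefficients, $g_i$ has the stated form with $S=2^TS_0=2^{O(k/\sqrt T)}$. ∎
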